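# A converse of Ricceri's farthest point theorem in uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under compactness assumptions, a minimax theorem of Ricceri produces two global minima for some parameter in any dense convex set, even after a small bounded perturbation. We prove an abstract result in the opposite direction. One consequence is the following. Let $X$ be a separable, closed, bounded, convex, non-compact subset of a uniformly convex Banach space $E$. Then there are a convex set $S$ dense in $X$ and Lipschitz functions $\gamma:X\to\mathbf R$, with $\sup_X|\gamma|$ arbitrarily small, such that $x\to\gamma(x)+\|x-y\|$ has exactly one global maximum in $X$ for every $y\in S$. On the other hand, for closed bounded $X\subseteq E$ and upper semicontinuous $\gamma$, two maxima do occur for some $y\in E$ whenever the oscillation of $\gamma$ is less than the Chebyshev radius of $X$ minus its Hausdorff measure of non-compactness. This bound is sharp in $\ell_2$. We also give an application to integral functionals.

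&nbsp;

All vector spaces in this paper are real. A metric space is $\sigma$-compact if it is a countable union of compact sets. For a bounded real function $\gamma$, we put $\operatorname{osc}\gamma=\sup\gamma-\inf\gamma$.

Let $X$ be a non-empty bounded subset of a normed space $E$. Its Chebyshev radius is
$$\operatorname{rad}(X)=\inf_{y\in E}\sup_{x\in X}\|x-y\|\ .$$
Its Hausdorff measure of non-compactness $\chi(X)$ is the infimum of all $r>0$ such that finitely many balls of $E$ of radius $r$ cover $X$.

Building on [9], Ricceri obtained the next two results in [10]. The first is a particular case of Theorem 1 of that paper, and the second is its Corollary 1.

THEOREM A. - *Let $X$ be a topological space, $Y$ a convex set in a Hausdorff topological vector space, and $S$ a dense convex subset of $Y$. Let $f:X\times Y\to\mathbf R$ be concave and continuous in the second variable, and let $\varphi:X\to\mathbf R$ satisfy*
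$$2\sup_X|\varphi|<\inf_X\sup_Yf-\sup_Y\inf_Xf\ .$$
*If all the functions $f(\cdot,y)+\varphi$, $y\in S$, are lower semicontinuous and have compact sublevel sets, then one of them has at least two global minima.*

THEOREM B. - *In a normed space, let $X$ be a compact set with more than one point, $Y$ a convex set whose closure contains $X$, and $S$ a dense convex subset of $Y$. If $\gamma:X\to\mathbf R$ is bounded and upper semicontinuous and $\lambda\operatorname{diam}(X)>4\sup_X|\gamma|$, then $\gamma+\lambda\|\cdot-y\|$ has at least two global maxima in $X$ for some $y\in S$.*

Theorem B extends Klee's theorem [7] on compact sets with unique farthest points. A counterpart for nearest points is in [11].

Our purpose is to determine how much compactness these results need. Without it, extrema may simply fail to exist. So the substantial question is whether there can be *exactly one* extremum for every $y\in S$.

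The closest earlier results we know of concern nearest points. Johnson [5], with a correction by Jiang [4], constructed a non-convex Chebyshev set in an incomplete inner product space, and such sets have recently been obtained in every infinite-dimensional Hilbert space [12]. These are specially designed sets. For arbitrary data, the variational principle of [3] gives a small perturbation that works for countably many parameters, and the generic results surveyed in [2] cover a residual set of parameters. Neither guarantees a convex set of parameters.

Here the data are prescribed, the minimax gap may be arbitrarily large, and a single small perturbation gives existence and uniqueness on a whole $\sigma$-compact set of parameters. It follows that, among the separable closed bounded convex subsets of a uniformly convex Banach space, Theorem B extends to no non-compact set, whatever constant replaces $4$ (Corollary 1). When $S$ is the whole space, a sharp quantitative version does survive (Theorem 3).

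Let $(X,d)$ and $S$ be non-empty metric spaces. We say that a continuous function $f:X\times S\to\mathbf R$ has *property* $(P)$ if, for every non-empty open set $U\subseteq X$ and every $\eta>0$, there are a continuous function $\tau:S\to\mathbf R$ and maps $z_i:S\to U$, $c_i:S\to[-\eta,\eta]$ ($i\in\mathbf N$), not necessarily continuous, such that:

$(P_1)$ each point of $X$ has a neighbourhood which meets $z_i(S)$ for only finitely many $i$;

$(P_2)$ for each $v\in S$, the functions $f(z_i(v),\cdot)+c_i(v)$ converge, uniformly on compact sets, to a function $F_v$ with $F_v(v)=\tau(v)$ and $F_v(y)>\tau(y)$ for all $y\neq v$.

Our abstract result reads as follows.

THEOREM 1. - *Let $X$ be complete, let $S$ be $\sigma$-compact, and let $f:X\times S\to\mathbf R$ be a continuous function with property $(P)$. Assume that $m(y):=\inf_Xf(\cdot,y)$ is finite and continuous on $S$.*

*Then, for every $\varepsilon>0$, there is a lower semicontinuous function $\varphi:X\to[0,\varepsilon]$ such that $f(\cdot,y)+\varphi$ has exactly one global minimum for every $y\in S$.*

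PROOF. We build a tree whose infinite branches are the candidates for the minima. Ties will be resolved in favour of the leftmost branch.

*Step 1: terminology.* Write $S$ as the union of an increasing sequence of compact sets $K_j$, $j\geq1$.

A *label* of size $\delta$ centred at $(x,w)\in X\times\mathbf R$ consists of objects $\tau,z_i,c_i$ given by $(P)$ for some $U\subseteq B(x,\delta)$ and some $\eta\leq\delta$. The *function of the label* is $\tau+w$. By $(P_2)$,
$$\tau(y)=\lim_i\big(f(z_i(y),y)+c_i(y)\big)\qquad(y\in S)\ .\tag{1}$$
Since $f$ is continuous, by taking $U$ and $\eta$ small we can make the function of the label as close as we wish to $f(x,\cdot)+w$, uniformly on a given compact set.

The tree grows from a root $o$ at times $j=1,2,\dots$ Let $T_j$ be the finite set of nodes present before time $j$, so that $T_1=\{o\}$. At time $j$, each node of $T_j$ receives finitely many new children, possibly none. We write $j(\mu)$ for the birth time of $\mu$. Birth times increase strictly along each branch.

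The children of a node are ordered by age, those born together being ordered arbitrarily. Each node counts among its own descendants and ancestors. We write $\mu\prec\nu$ if $\mu$ and $\nu$ descend from two distinct siblings $\mu'$ and $\nu'$, respectively, with $\mu'$ the older one.

We also choose positive numbers $\delta_j$, with $\delta_1=\varepsilon/5$ and $\delta_{j+1}\leq\delta_j/2$. Each node $\mu\neq o$ carries a label of size $\delta_{j(\mu)}$, with centre $(x_\mu,w_\mu)$, maps $z_i^\mu,c_i^\mu$ and function $\tau_\mu$. For the root, we put $\tau_o=m+\varepsilon$.

*Step 2: construction.* Suppose that $T_j$ and $\delta_j$ are given. For $\nu\in T_j$, put
$$h_{\nu,j}=\min\{\tau_\mu:\mu\in T_j,\ \mu\prec\nu\}\ ,$$
where $\min\emptyset=+\infty$, and consider the disjoint compact sets
$$Q_{\nu,j}=\{y\in K_j:\tau_\nu(y)\leq h_{\nu,j}(y)-3\delta_j\}\ ,$$
$$C_{\nu,j}=\{y\in K_j:\tau_\nu(y)\geq h_{\nu,j}(y)-2\delta_j\}\ .$$
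We claim that, for each $v\in Q_{\nu,j}$, there is $(x,w)$ such that $g=f(x,\cdot)+w$ satisfies
$$g>\tau_\nu-\delta_j\ \text{ on }K_j\ ,\qquad g>\tau_\nu\ \text{ on }C_{\nu,j}\ ,\qquad g(v)<\tau_\nu(v)\ .\tag{2}$$

If $\nu=o$, then $C_{\nu,j}$ is empty. We take $w=\varepsilon-\delta_j/2$ and any $x$ with $f(x,v)<m(v)+\delta_j/2$.

If $\nu\neq o$, let $F_v$ be the limit in $(P_2)$ for the label of $\nu$. Then $F_v+w_\nu-\tau_\nu$ is continuous and non-negative on $K_j$, and vanishes exactly at $v$. So it exceeds $2\kappa$ on $C_{\nu,j}$ for some $\kappa\in\,]0,\delta_j/2[$. We take
$$x=z_i^\nu(v)\ ,\qquad w=w_\nu+c_i^\nu(v)-\kappa\ ,\tag{3}$$
with $i\geq j$ so large that $|g-(F_v+w_\nu-\kappa)|<\kappa$ on $K_j$. This proves the claim.

For each $v\in Q_{\nu,j}$, choose a label of size $\delta_j$, centred at this $(x,w)$, whose function still satisfies (2). The open sets on which these functions are less than $\tau_\nu$ cover $Q_{\nu,j}$. Select a finite subcover, and let the corresponding labels define the children of $\nu$ born at time $j$. Thus:
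$$\text{for each }y\in Q_{\nu,j}\ ,\ \text{ some child }\mu\text{ of }\nu\text{ has }\tau_\mu(y)<\tau_\nu(y)\ .\tag{4}$$
After treating all $\nu\in T_j$, choose $\delta_{j+1}\leq\delta_j/2$ so small that
$$\tau_\mu>\tau_\nu+2\delta_{j+1}\ \text{ on }C_{\nu,j}\tag{5}$$
whenever $\mu$ is a child of $\nu$ born at time $j$. This completes the construction.

Let $\mu$ be a descendant of $\nu$. If all the nodes after $\nu$ on the path to $\mu$ are born at times $\geq j$, the first inequality in (2) gives
$$\tau_\mu\geq\tau_\nu-2\delta_j\ \text{ on }K_j\ .\tag{6}$$
If $\nu\neq o$, then (3) gives
$$d(x_\mu,x_\nu)\leq2\delta_{j(\nu)}\ ,\qquad|w_\mu-w_\nu|\leq4\delta_{j(\nu)}\ .\tag{7}$$
So the centres along any infinite branch $b$ converge to some $(x_b,w_b)$. By (1) and the continuity of $f$,
$$\tau_\nu(y)\to f(x_b,y)+w_b\quad\text{along }b\ ,\ \text{ for each }y\in S\ .\tag{8}$$
Moreover, if the child of $o$ lying on $b$ is born at time $j$, then
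$$w_b\geq\varepsilon-5\delta_j\geq0\ .\tag{9}$$

*Step 3: the function $\varphi$.* We claim that
$$A=\{(x_b,w_b):b\text{ is an infinite branch}\}\cup\big(X\times[\varepsilon,+\infty[\big)$$
is closed. It suffices to consider a sequence $(x_{b_k},w_{b_k})\to(x,w)$ with $w<\varepsilon$. By (9), some child of $o$ lies on $b_k$ for infinitely many $k$.

Suppose that a node $\nu\neq o$ lies on $b_k$ for infinitely many $k$, and let $\mu_k$ be its successor on such a $b_k$. If $j(\mu_k)\to\infty$ along a subsequence, then $x_{\mu_k}\to x$ along it, by (7). But $x_{\mu_k}\in z^\nu_{i_k}(S)$ with $i_k\geq j(\mu_k)$, which contradicts $(P_1)$. So the birth times $j(\mu_k)$ are bounded, and some child of $\nu$ lies on $b_k$ for infinitely many $k$.

By induction, we get an infinite branch $b$ all of whose nodes have this property. By (7), $(x,w)=(x_b,w_b)$, and the claim follows. Consequently,
$$\varphi(x)=\min\{w:(x,w)\in A\}$$
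defines a lower semicontinuous function with values in $[0,\varepsilon]$.

*Step 4: existence of an optimal branch.* Fix $y\in S$ and put
$$g_\nu=\inf\{\tau_\mu(y):\mu\text{ descends from }\nu\}\ ,\qquad h_\nu=\inf\{\tau_\mu(y):\mu\prec\nu\}\ ,\qquad r=g_o\ .$$
If $y\in K_j$, then (6) gives $r\geq\min_{\nu\in T_j}\tau_\nu(y)-2\delta_j$, so $r$ is finite. Call $f(x_b,y)+w_b$ the *value* of the branch $b$. By (8), every value is at least $r$.

Call a node $\nu$ *good* if $g_\nu=r<h_\nu$. The root is good. Every good node $\nu$ satisfies
$$\tau_\nu(y)>r\ .\tag{10}$$
Otherwise $\tau_\nu(y)=r<h_\nu\leq h_{\nu,j}(y)$, so that $y\in Q_{\nu,j}$ for large $j$, and (4) contradicts the definition of $r$.

Let $\nu$ be good. By (6), a child $\mu$ of $\nu$ born at a sufficiently late time $j$ has $g_\mu\geq\tau_\nu(y)-2\delta_j$. In view of (10), the numbers $g_\mu$ are bounded away from $r$ for all but finitely many children. Since $g_\nu=r$, some child $\mu$ has $g_\mu=r$. Take the oldest one. It has finitely many older siblings $\mu'$, each with $g_{\mu'}>r$, and $h_\mu$ is the minimum of these numbers and $h_\nu$. Hence $\mu$ is good.

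So there is an infinite branch $b$ of good nodes. For all sufficiently late nodes $\nu$ of $b$, (6) gives $r\leq\tau_\nu(y)\leq r+2\delta_{j(\nu)}$. Therefore $b$ has value $r$.

*Step 5: uniqueness.* Let $b'\neq b$ be an infinite branch. Let $\mu\in b$ and $\mu'\in b'$ be the siblings at which the two branches separate. If $\mu'$ is older than $\mu$, the value of $b'$ is at least $h_\mu>r$.

Suppose that $\mu$ is the older one. Choose a descendant $\nu\in b'$ of $\mu'$ whose successor $\nu'$ on $b'$ is born at a time $j$ with $y\in K_j$. Then
$$h_\nu\leq g_\mu=r\leq\tau_\nu(y)\ .$$
The set $T_j$ contains $\nu$, its ancestors and their older siblings. So, if $\pi\prec\nu$, the last ancestor $\pi'$ of $\pi$ in $T_j$ also satisfies $\pi'\prec\nu$. By (6), it follows that $h_\nu\geq h_{\nu,j}(y)-2\delta_j$. Hence $y\in C_{\nu,j}$. Now (6) and (5) give
$$g_{\nu'}\geq\tau_{\nu'}(y)-2\delta_{j+1}>\tau_\nu(y)\geq r\ .$$
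Again, the value of $b'$ exceeds $r$.

Finally, let $x\in X$. If $\varphi(x)=\varepsilon$, then $f(x,y)+\varphi(x)\geq\tau_o(y)>r$, by (10). If $\varphi(x)<\varepsilon$, then $f(x,y)+\varphi(x)$ is the value of a branch $b'$ with $x_{b'}=x$. So it is at least $r$, and equality forces $x=x_b$. Since $f(x_b,y)+\varphi(x_b)\leq r$, the point $x_b$ is the unique global minimum of $f(\cdot,y)+\varphi$. △

REMARK 1. - Selecting the leftmost branch of a tree is a standard device of descriptive set theory (see [6]). The point of the proof is that the competing branches can be eliminated without losing lower semicontinuity. This is what $(P_1)$ permits and what compactness forbids.

REMARK 2. - Property $(P)$ is preserved when a continuous function $I:X\to\mathbf R$ is added to $f$. Indeed, fix $x_0\in U$, shrink $U$ so that $|I-I(x_0)|\leq\eta/2$ on it, and apply $(P)$ with $\eta/2$. Then replace $\tau$ by $\tau+I(x_0)$ and $c_i$ by $c_i+I(x_0)-I\circ z_i$.

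In the applications, the classical inf-convolution improves the regularity of $\varphi$.

PROPOSITION 1. - *Under the assumptions of Theorem 1, put*
$$G(x,y)=\min\{1,f(x,y)-m(y)\}\ ,\qquad\rho(x,x')=\sup_{y\in S}|G(x,y)-G(x',y)|\ .$$
*Then $\varphi$ can be chosen so that $|\varphi(x)-\varphi(x')|\leq\rho(x,x')+d(x,x')$ for all $x,x'\in X$, this inequality taking the place of lower semicontinuity.*

PROOF. We may assume $\varepsilon<1$. Let $\varphi_0$ be given by Theorem 1, and put
$$\varphi(x)=\inf_{x'\in X}\big(\varphi_0(x')+\rho(x,x')+d(x,x')\big)\ .$$
Then $0\leq\varphi\leq\varphi_0$, and the required inequality holds.

Fix $y\in S$. Let $s$ be the minimum of $f(\cdot,y)-m(y)+\varphi_0$, attained only at $x_y$. Since $s\leq\varepsilon<1$, the function $G(\cdot,y)+\varphi_0$ also has minimum $s$, attained only at $x_y$. For each $x\in X$,
$$f(x,y)-m(y)+\varphi(x)\geq\inf_{x'\in X}\big(G(x',y)+\varphi_0(x')+d(x,x')\big)\geq s\ .$$
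If the left-hand side equals $s$, then a minimizing sequence of $G(\cdot,y)+\varphi_0$ converges to $x$, and so $x=x_y$ by lower semicontinuity. At $x_y$, equality holds because $\varphi\leq\varphi_0$. △

Our first application concerns farthest points.

THEOREM 2. - *Let $X$ be a closed, bounded, convex, non-compact subset of a uniformly convex Banach space $E$. Let $S\subseteq E$ be $\sigma$-compact, and assume that there is $x^\circ\in X$ with the following property:*
$$\text{for each }y\in S\text{ there is }t>0\text{ such that }x^\circ+t(x^\circ-y)\in X\ .\tag{11}$$
*Then, for every bounded continuous $\gamma_0:X\to\mathbf R$ and every $\varepsilon>0$, there is a continuous $\gamma:X\to\mathbf R$, with $\sup_X|\gamma-\gamma_0|\leq\varepsilon$, such that $x\to\gamma(x)+\|x-y\|$ has exactly one global maximum in $X$ for every $y\in S$. If $\gamma_0=0$, then $\gamma$ can be taken $2$-Lipschitz.*

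PROOF. We may assume $x^\circ=0$. We first show that $f(x,y)=-\|x-y\|$ has property $(P)$.

Let $U$ be open in $X$, let $x_0\in U$ and let $\eta>0$. Since $X$ is not totally bounded, it contains a sequence $\{a_i\}$ whose mutual distances are bounded away from zero. For a small $\beta\in\,]0,1/2[$, put
$$x_i=(1-2\beta)x_0+\beta a_i\in(1-\beta)X\ .$$
We can choose $\beta$, and then $\delta\in\,]0,\eta]$, so that $X\cap\overline B(x_i,\delta)\subseteq U$ for all $i$ and $\|x_i-x_k\|\geq3\delta$ for $i\neq k$.

The functions $\|x_i-\cdot\|$ are $1$-Lipschitz and $\operatorname{conv}(S)$ is separable. So, passing to a subsequence, we may assume that they converge on $\operatorname{conv}(S)$, uniformly on compact sets, to a continuous convex function $N$. Since $\{x_i\}$ does not converge, $N>0$.

We claim that, for distinct $y,v\in S$ and $t>0$,
$$(1+t)N\Big(\frac{y+tv}{1+t}\Big)<N(y)+tN(v)\ .\tag{12}$$
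Otherwise, $\|(x_i-y)+t(x_i-v)\|\to N(y)+tN(v)$. Let $s_i$ be a norm-one functional norming $(x_i-y)+t(x_i-v)$. Then $s_i(x_i-y)\to N(y)$ and $s_i(x_i-v)\to N(v)$. By uniform convexity,
$$\frac{x_i-y}{N(y)}-\frac{x_i-v}{N(v)}\to0\ .$$
If $N(y)=N(v)$, this gives $y=v$. If $N(y)\neq N(v)$, it makes $\{x_i\}$ converge. Both are impossible, so (12) holds.

Fix $v\in S$. By (11), $-v\in MX$ for some $M>0$. Choose $t=t(v)>0$ such that
$$(1+t)(1-\beta)+tM\leq1\ ,\qquad t\sup_i\|x_i-v\|\leq\delta\ ,$$
and put
$$z_i(v)=x_i+t(x_i-v)\ ,\qquad c_i(v)=t\|x_i-v\|\ .$$
Since $X$ is convex and contains $0$, we have $z_i(v)\in X\cap\overline B(x_i,\delta)\subseteq U$. Also, $|c_i(v)|\leq\eta$. The sets $z_i(S)$ are at mutual distance at least $\delta$, which gives $(P_1)$. Furthermore, uniformly for $y$ in compact sets,
$$f(z_i(v),y)+c_i(v)\to tN(v)-(1+t)N\Big(\frac{y+tv}{1+t}\Big)\ .$$
By (12), $(P_2)$ holds with $\tau=-N$.

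By Remark 2, the function $-\gamma_0(x)-\|x-y\|$ has property $(P)$ too. Its infimum over $X$ is finite and $1$-Lipschitz in $y$, and for this function
$$\rho(x,x')\leq|\gamma_0(x)-\gamma_0(x')|+\|x-x'\|\ .$$
It now suffices to take $\gamma=\gamma_0-\varphi$, with $\varphi$ given by Proposition 1. △

REMARK 3. - If $X$ has an interior point, (11) holds for every $S$. In general, it holds when $S$ lies in the affine hull of a sequence $\{q_k\}_{k\geq1}$ of points of $X$. To see this, take $x^\circ=\sum_k2^{-k}q_k$. If $y=\sum_k\alpha_kq_k$ is a finite affine combination, the coefficients of
$$x^\circ+t(x^\circ-y)=\sum_k\big((1+t)2^{-k}-t\alpha_k\big)q_k$$
have sum $1$ and are non-negative for small $t>0$.

We thus obtain the announced converse. Assertions $(ii)$ and $(iii)$ below correspond to Corollaries 1 and 2 of [10], with $Y=X$.

COROLLARY 1. - *Let $X$ be a separable, closed, bounded, convex subset of a uniformly convex Banach space, with more than one point. The following are equivalent:*

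$(i)$ *$X$ is compact;*

$(ii)$ *there is $c>0$ such that, whenever $S$ is a dense convex subset of $X$, $\gamma:X\to\mathbf R$ is bounded and upper semicontinuous, and $\lambda>c\sup_X|\gamma|$, the function $\gamma+\lambda\|\cdot-y\|$ has at least two global maxima in $X$ for some $y\in S$;*

$(iii)$ *there is $\varepsilon>0$ such that, whenever $S$ is a dense convex subset of $X$ and $\gamma:X\to[-\varepsilon,\varepsilon]$ is $2$-Lipschitz, the function $\gamma+\|\cdot-y\|$ fails to have exactly one global maximum in $X$ for some $y\in S$.*

PROOF. Theorem B gives $(i)\Rightarrow(ii)$. Taking $\lambda=1$ and $\varepsilon<1/c$ gives $(ii)\Rightarrow(iii)$. If $X$ is not compact, let $S$ be the convex hull of a dense sequence in $X$. This set is $\sigma$-compact, so Theorem 2 and Remark 3 show that $(iii)$ fails. △

REMARK 4. - Some assumption on the norm is needed, even in spaces isomorphic to $\ell_2$. Give $\mathbf R\times\ell_2$ the norm $\max\{|\xi|,\|u\|\}$, and let $X=[-4,4]\times B$, where $B$ is the closed unit ball of $\ell_2$. For $|\gamma|\leq1/4$, put
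$$a_\pm=\sup_{(\xi,u)\in X}\big(\gamma(\xi,u)\pm\xi\big)\ ,\qquad s_0=\frac{a_+-a_-}{2}\in\Big[-\frac14,\frac14\Big]\ .$$
For $y=(s,w)\in X$, the supremum of $\gamma+\|\cdot-y\|$ is $\max\{a_+-s,a_-+s\}\geq15/4$, since $\gamma(\xi,u)+\|u-w\|\leq9/4$. A dense convex set $S\subseteq X$ has points with $s<s_0$, with $s>s_0$ and with $s=s_0$. If maxima exist for the first two kinds of points, then $a_+$ and $a_-$ are attained, necessarily at distinct points. Both of these are maxima for the third kind. So $(iii)$ holds, although $X$ is not compact.

Next, we show what remains of Theorem B when $y$ may range over the whole space. As in Asplund's work [1], the existence of maxima comes from the differentiability of a convex function. We use the fact that a continuous convex function on a reflexive Banach space is Fréchet differentiable on a dense set ([8], Chapter 2).

THEOREM 3. - *Let $X$ be a non-empty closed bounded subset of a uniformly convex Banach space $E$, with $\chi(X)<\operatorname{rad}(X)$. Let $\gamma:X\to\mathbf R$ be bounded and upper semicontinuous, and let*
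$$\lambda>\frac{\operatorname{osc}\gamma}{\operatorname{rad}(X)-\chi(X)}\ .\tag{13}$$
*Then $\gamma+\lambda\|\cdot-y^*\|$ has at least two global maxima in $X$ for some $y^*\in E$.*

*Moreover, for all $0\leq b<a$, there is a closed convex set $X\subseteq\ell_2$, with $\operatorname{rad}(X)=a$ and $\chi(X)=b$, for which this statement becomes false if the right-hand side of (13) is multiplied by any factor in $]0,1[$.*

PROOF. Dividing by $\lambda$, we may assume $\lambda=1$. Choose $\kappa>0$ and a finite-dimensional subspace $V$ such that
$$\operatorname{osc}\gamma+\kappa+\sup_{x\in X}\operatorname{dist}(x,V)<\operatorname{rad}(X)\ .\tag{14}$$
Put
$$R(y)=\sup_{x\in X}\big(\gamma(x)+\|y-x\|\big)\ ,\qquad\tilde R(y)=\min_{w\in V}R(y+w)\ .$$
Both functions are convex and $1$-Lipschitz, $R$ is coercive, and $\tilde R$ is invariant under translations by $V$. So there is $y^*$, with $\operatorname{dist}(y^*,V)<\kappa$ and $\tilde R(y^*)=R(y^*)$, at which $\tilde R$ has a Fréchet derivative $s^*$. We have $\|s^*\|\leq1$ and $s^*_{|V}=0$.

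Consider the decreasing sequence of non-empty sets
$$\Sigma_k=\{s\in E^*:\|s\|\leq1\ \text{ and }\ \gamma(x)+s(y^*-x)>R(y^*)-1/k\ \text{ for some }x\in X\}\ .$$
Each $s\in\operatorname{conv}(\Sigma_k)$ satisfies $R(y^*+h)\geq R(y^*)+s(h)-1/k$ for all $h\in E$. By coercivity, there is a constant $M$, independent of $k$ and $s$, such that
$$\tilde R(y^*+h)\geq\tilde R(y^*)+s(h)-1/k-M\|s_{|V}\|\qquad(\|h\|\leq1)\ .$$
Fréchet differentiability therefore yields
$$\sigma_k\in\operatorname{conv}(\Sigma_k)\ \text{ and }\ (\sigma_k)_{|V}\to0\quad\Longrightarrow\quad\|\sigma_k-s^*\|\to0\ .\tag{15}$$

For each $k$, the closed convex hull of $\{s_{|V}:s\in\Sigma_k\}$ contains $0$. If not, there would be a unit vector $w\in V$ and $c>0$ with $s(w)\leq-c$ on $\Sigma_k$. For $0<t<1/k$, we would get
$$R(y^*+tw)\leq R(y^*)+\max\{-tc,\ t-1/k\}<\tilde R(y^*)\ ,$$
which is absurd.

By Carathéodory's theorem, there are convex combinations $\sum_lt_{k,l}s_{k,l}$ of $\dim V+1$ elements of $\Sigma_k$ whose restrictions to $V$ tend to $0$. Passing to a subsequence, assume that $t_{k,l}\to t_l$ and that each sequence $(s_{k,l})_{|V}$ converges. Discard the indices $l$ with $t_l=0$.

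Now (15) applies to $\sum_lt_ls_{k,l}$. It also applies to the same sum with one term $s_{k,l}$ replaced by $s_{k',l}$, for any choice of $k'=k'(k)\geq k$. Subtracting, we see that each $\{s_{k,l}\}_k$ is a Cauchy sequence. The limits $s_l$ satisfy $\sum_lt_ls_l=s^*$.

Let $x_{k,l}\in X$ witness that $s_{k,l}\in\Sigma_k$. Then
$$\|y^*-x_{k,l}\|-s_l(y^*-x_{k,l})\to0\ .$$
By uniform convexity, $x_{k,l}$ converges along any subsequence on which these norms converge. Let $x_l\in X$ be such a limit. By upper semicontinuity,
$$\gamma(x_l)+s_l(y^*-x_l)\geq R(y^*)\ ,$$
so each $x_l$ is a global maximum of $\gamma+\|\cdot-y^*\|$. If all the $x_l$ were equal to one point $x$, averaging would give
$$\inf_X\gamma+\operatorname{rad}(X)\leq R(y^*)\leq\gamma(x)+s^*(y^*-x)\leq\sup_X\gamma+\kappa+\operatorname{dist}(x,V)\ ,$$
against (14). This proves the first assertion.

For the second, let $B$ be the closed unit ball of $\ell_2$, let $e$ be a unit vector, and put
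$$X=\{te:|t|\leq a-b\}+bB\ .$$
Then $\operatorname{rad}(X)=a$ and $\chi(X)=b$. Fix $\theta\in\,]0,1[$. If $b=0$, put $D=\{0\}$. If $b>0$, put $D=L(B)$, where $L$ is a diagonal operator whose entries lie in $[\theta b,b[$ and tend to $b$.

Every $y\in\ell_2$ has at most one farthest point in $D$. To check this for $b>0$, let $u_0$ maximize $q(u)=\|Lu-y\|^2$ on $B$. Since $q$ is strictly convex, all its maximizers are unit vectors, and $\nabla q(u_0)=2\ell u_0$ for some $\ell\in\mathbf R$. For every unit vector $u$,
$$0\geq q(u)-q(u_0)=\|L(u-u_0)\|^2-\ell\|u-u_0\|^2\ .$$
The multiples of the vectors $u-u_0$ are dense in $\ell_2$, so $\ell\geq b^2$. As $\|Lw\|<b\|w\|$ for $w\neq0$, we get $q(u)<q(u_0)$ for $u\neq u_0$.

Take $\gamma=-\operatorname{dist}(\cdot,D)$ on $X$ and $\lambda=\theta$. Since $\lambda<1$, every global maximum of $\gamma+\lambda\|\cdot-y\|$ lies in $D$. So there is at most one. On the other hand, $\theta bB\subseteq D\subseteq X\subseteq aB$ gives $\operatorname{osc}\gamma\leq a-\theta b$. The ratio of $\lambda$ to the right-hand side of (13) is thus at least $\theta(a-b)/(a-\theta b)$, which tends to $1$ as $\theta\to1$. △

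REMARK 5. - When $\operatorname{diam}(X)>2\chi(X)$, condition (13) follows from
$$\lambda>\frac{4\sup_X|\gamma|}{\operatorname{diam}(X)-2\chi(X)}\ ,$$
which, for compact $X$, is the condition of Theorem B. Adding a suitable constant to $\gamma$ in the example with $b=0$ shows that the constant $4$ in Theorem B is optimal.

Theorem 3 also shows that $\sigma$-compactness cannot be dropped from Theorem 2. For the sets $X$ of the example with $b>0$, every sufficiently small upper semicontinuous $\gamma$ gives two maxima for some $y\in\ell_2$. Yet, however small $b$ is, an arbitrarily small $\gamma$ gives exactly one maximum throughout any prescribed $\sigma$-compact set.

Our second application concerns linear perturbations. No convexity or weak semicontinuity is assumed.

THEOREM 4. - *Let $E$ be an infinite-dimensional Banach space, and let $I:E\to\mathbf R$ be a continuous function such that $I+y$ is bounded below for every $y\in E^*$. Let $S\subseteq E^*$ be $\sigma$-compact in the norm topology.*

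*Then, for every $\varepsilon>0$, there is a continuous function $\varphi:E\to[0,\varepsilon]$ such that $I+\varphi+y$ has exactly one global minimum for every $y\in S$. If $I$ is locally Lipschitz, so is $\varphi$.*

PROOF. The function $m(y)=\inf_E(I+y)$ is finite, concave and upper semicontinuous on the Banach space $E^*$, hence continuous. By Remark 2, it suffices to check $(P)$ for the function $(x,y)\to y(x)$.

Choose unit vectors $e_i\in E$ at mutual distance at least $1$. Since $S$ is separable, we may assume that $y(e_i)$ converges, uniformly on compact subsets of $S$, to a continuous function $N(y)$. Since the linear span of $S$ is separable, we can also choose vectors $a_k\in E$ which separate the points of $S$ and satisfy $\sum_k\|a_k\|^2\leq1$. Put
$$\psi(y)=\Big(1+\sum_ky(a_k)^2\Big)^{1/2}\ .$$
Given $U$ and $\eta$, choose $x_0$ and $\delta\in\,]0,\eta]$ with $B(x_0,2\delta)\subseteq U$, and define
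$$z_i(v)=x_0+\delta e_i-\frac{\delta}{4\psi(v)}\sum_kv(a_k)a_k\ ,\qquad c_i(v)=-\frac{\delta}{4\psi(v)}\ .$$
We have $\|z_i(v)-x_0-\delta e_i\|\leq\delta/4$. So $z_i(S)\subseteq U$, and $(P_1)$ holds. The limit in $(P_2)$ is
$$F_v(y)=y(x_0)+\delta N(y)-\frac{\delta}{4}\cdot\frac{1+\sum_kv(a_k)y(a_k)}{\psi(v)}\ .$$
By the Cauchy-Schwarz inequality,
$$F_v(y)\geq\tau(y):=y(x_0)+\delta N(y)-\frac\delta4\psi(y)\ ,$$
with equality exactly when $y=v$. So $(P)$ holds, and Proposition 1 applies to $f(x,y)=I(x)+y(x)$.

It remains to estimate $\rho$. Given $x_0\in E$, choose $r>0$ with $|I-I(x_0)|\leq1$ on $B(x_0,2r)$. Suppose that $G(x,y)<1$ for some $x\in B(x_0,r)$. Then, for $\|h\|\leq r$,
$$I(x+h)+y(x+h)\geq m(y)>I(x)+y(x)-1\ .$$
Hence $y(h)>-3$, and so $\|y\|\leq3/r$. For all other $y$, the function $G(\cdot,y)$ is constant on $B(x_0,r)$. Therefore, on this ball,
$$\rho(x,x')\leq|I(x)-I(x')|+\frac3r\|x-x'\|\ .$$
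The regularity of $\varphi$ follows. △

We finish with the calculus of variations. Let $\Omega\subset\mathbf R^n$ be a smooth bounded domain and let $p>1$. Let $F:\mathbf R\to\mathbf R$ be continuous, with $F(\xi)/|\xi|\to+\infty$ as $|\xi|\to+\infty$. If $p\leq n$, assume also that $|F(\xi)|\leq C(1+|\xi|^q)$ for some $C,q>0$, with $q<\frac{pn}{n-p}$ when $p<n$.

COROLLARY 2. - *Under these assumptions, let $\beta\in L^\infty(\Omega)$ satisfy $\operatorname{ess\,inf}_\Omega\beta>0$. Then, for every $\varepsilon>0$, there is a norm-continuous functional $\varphi:W^{1,p}(\Omega)\to[0,\varepsilon]$ such that, for every $\gamma\in L^\infty(\Omega)$, the functional*
$$u\to\int_\Omega\big(|\nabla u|^p+\beta(x)F(u)\big)dx+\int_\Omega\gamma(x)u\,dx+\varphi(u)$$
*has exactly one global minimum in $W^{1,p}(\Omega)$.*

PROOF. Let $I(u)$ denote the first integral. By the Sobolev embedding theorem, $I$ is continuous on $E=W^{1,p}(\Omega)$. For every $M>0$, there is $C_M$ such that
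$$I(u)\geq M\big(\|\nabla u\|_{L^p}+\|u\|_{L^1}\big)-C_M\ .$$
The expression in parentheses is an equivalent norm on $E$. So $I+y$ is bounded below for every $y\in E^*$.

The embedding of $E$ into $L^1(\Omega)$ is compact. Its adjoint therefore maps the closed balls of $L^\infty(\Omega)$ onto compact subsets of $E^*$. Thus the image $S$ of $L^\infty(\Omega)$ in $E^*$ is $\sigma$-compact, and Theorem 4 applies. △

REMARK 6. - Suppose that $F$ is not quasi-convex. Then the proof of Theorem 5 of [10] gives two global minima, for some $\gamma\in L^\infty(\Omega)$, whenever $\varphi$ is sequentially weakly lower semicontinuous and $\sup|\varphi|$ is small enough. By Corollary 2, weak lower semicontinuity cannot be replaced by norm continuity. In particular, the compactness of sublevel sets in Theorem A cannot be replaced by the existence of minima, even when $S=Y$ is a Banach space and $f$ is affine in $y$.

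Remark 4 leaves the following question open.

PROBLEM 1. - Is Theorem 2 true in every strictly convex Banach space?
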